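\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\begin{frontmatter}

\title{A Sharp H\"older Threshold for the Linearization of Flat Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete-time system is flat if its trajectories correspond one-to-one, through maps with finite time windows, to arbitrary sequences. If these maps are smooth, the linearization of the system along a trajectory is known to be flat as well. We determine how much H\"older regularity this implication needs. For smooth, submersive, possibly time-varying systems, it remains true if the flat output and the parameterization are H\"older continuous with exponents $\alpha$ and $\beta$ such that $\alpha\beta>1/3$. For every pair with $\alpha\beta\leq1/3$ we construct a polynomial counterexample, with one state and a number of inputs that depends on the exponents. In particular, a Lipschitz continuous parameterization alone is not enough. For analytic time-invariant single-input systems, a time-invariant correspondence with $\alpha\beta>1/3$ around an equilibrium even forces static feedback linearizability.
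\end{abstract}

\end{frontmatter}

\section{Introduction}

Flatness goes back to the work of \cite{Fliess1995} on continuous-time systems. In discrete time, it can be defined as a one-to-one correspondence between the system trajectories and arbitrary sequences, in which both directions use only finitely many past and future values, see \cite{Diwold2022} and also \cite{Guillot2020}. The two directions are called the flat output and the parameterization. Since flat outputs are hard to find, conditions that rule them out are valuable. A basic one was obtained by \cite{Kolar2022}: the linearization of a flat system along a trajectory is flat, and therefore reachable. Their proof differentiates the flat output and the parameterization. Smoothness of these maps is also assumed in recent work such as \cite{Kolar2026}.

Neither the one-to-one correspondence nor its use for trajectory planning requires derivatives. For instance, the system $x^{+}=x+u^{3}$, with a cubed scalar input, is parameterized by $y=x$ with the help of a cube root. Its linearization at the origin is not reachable, so some regularity is needed in the theorem of \cite{Kolar2022}. The aim of this paper is to find out how much. Non-differentiable feedback transformations have been studied before, for discrete-time systems by \cite{Simoes1996}. For continuous-time systems, \cite{Baratchart2009} showed that topological static feedback linearizability implies smooth linearizability at generic points. We are not aware of an earlier regularity threshold for flatness.

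Suppose that the flat output is H\"older continuous with exponent $\alpha$ and the parameterization with exponent $\beta$. Our main result is that, for smooth submersive systems, this guarantees a flat linearization if and only if
\[
\alpha\beta>1/3\,.
\]
A size estimate gives only the sufficient condition $\alpha\beta>1/2$. Indeed, the final state of a flat system can be moved by $e$ with inputs of size $|e|^{\alpha\beta}$, whereas a direction that is not reachable for the linearization is influenced at best at second order. To get down to $1/3$, we use that the steering inputs depend continuously on the trajectory, and apply Brouwer's theorem. The counterexamples for $\alpha\beta\leq1/3$ have one state and a number of inputs that depends on the exponents. They include the case $(\alpha,\beta)=(1/3,1)$, where the parameterization is Lipschitz continuous and the flat output is built from a fractal curve. At the other end, $(\alpha,\beta)=(1,1/3)$, every submersive linear system is the linearization of a time-varying flat system. Finally, for analytic time-invariant single-input systems, we show that a time-invariant correspondence with $\alpha\beta>1/3$ around an equilibrium implies static feedback linearizability by analytic transformations.

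Section 2 defines flatness with non-differentiable maps. Section 3 proves the flatness of the linearized system above the threshold, and Section 4 shows that the threshold is sharp. Section 5 treats single-input systems, and Section 6 gives two examples.

\paragraph*{Notation}

Components of $x$, $u$ and $f$ carry superscripts, and $|\cdot|$ is the Euclidean norm. For $0<\alpha\leq1$, a map $h$ is called $\alpha$-H\"older near a point if $|h(p)-h(p')|\leq C|p-p'|^{\alpha}$ for all $p,p'$ in a neighborhood of that point. The letter $C$ denotes positive constants that may change from line to line.

\section{Flatness with Non-differentiable Maps}

As in \cite{Kolar2022}, we study systems
\begin{equation}
x^{+}=f(k,x,u)\,,\quad x\in\mathbb{R}^{n},\;u\in\mathbb{R}^{m},\label{eq:sys}
\end{equation}
where $f$ is smooth in $(x,u)$ and submersive, i.e., $\mathrm{rank}(\partial_{(x,u)}f)=n$ for all $k$. We work near a fixed reference trajectory $(\bar{x}(k),\bar{u}(k))$, $k\in\mathbb{Z}$. By submersivity, there are $m$ smooth functions $\zeta=g(k,x,u)$ such that $(x,u)\mapsto(x^{+},\zeta)$ has a smooth local inverse
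\begin{equation}
x=\psi_{x}(k,x^{+},\zeta)\,,\quad u=\psi_{u}(k,x^{+},\zeta)\,.\label{eq:psi}
\end{equation}
Iterating (\ref{eq:sys}) forward and (\ref{eq:psi}) backward shows that
\begin{equation}
\zeta(k-l_{1}),\ldots,\zeta(k-1),x(k),u(k),\ldots,u(k+l_{2})\label{eq:coord}
\end{equation}
are smooth local coordinates for the trajectories on the time window $[k-l_{1},k+l_{2}]$.

A flat output is a map
\begin{multline}
y(k)=\varphi(k,\zeta(k-q_{1}),\ldots,\zeta(k-1),\\
x(k),u(k),\ldots,u(k+q_{2}))\label{eq:phi}
\end{multline}
with values in $\mathbb{R}^{m}$, and its parameterization $F=(F_{x},F_{u})$ has the form
\begin{equation}
\begin{aligned}
x(k)&=F_{x}(k,y(k),\ldots,y(k+r-1))\\
u(k)&=F_{u}(k,y(k),\ldots,y(k+r))\,.
\end{aligned}\label{eq:F}
\end{equation}
The integers $q_{1},q_{2}\geq0$ and $r\geq1$ do not depend on $k$. We write $\bar{y}(k)$ for the value of (\ref{eq:phi}) on the reference trajectory.

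\begin{defn}\label{def:flat}
The system (\ref{eq:sys}) is \emph{continuously flat} around the reference trajectory if there are continuous maps (\ref{eq:phi}) and (\ref{eq:F}) with the following properties.
\begin{itemize}
\item[(F1)] For every sequence $y$, the values (\ref{eq:F}) satisfy (\ref{eq:sys}).
\item[(F2)] Applying first (\ref{eq:phi}) and then (\ref{eq:F}) to a trajectory returns this trajectory.
\item[(F3)] Applying first (\ref{eq:F}) and then (\ref{eq:phi}) to a sequence $y$ returns this sequence.
\end{itemize}
For $\alpha,\beta\in(0,1]$, the system is \emph{$(\alpha,\beta)$-flat} if, in addition, $\varphi(k,\cdot)$ is $\alpha$-H\"older and $F(k,\cdot)$ is $\beta$-H\"older for every $k$.
\end{defn}

At a given time-step $k$, each of these maps and identities involves only a finite time window. It is required only in a neighborhood of the corresponding piece of $(\bar{x},\bar{u})$ or $\bar{y}$. The neighborhoods and the H\"older constants may depend on $k$. A system that is flat with smooth maps is $(1,1)$-flat, and decreasing $\alpha$ or $\beta$ weakens the requirement.

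\section{Flatness of the Linearized System}

The linearization of (\ref{eq:sys}) along the reference trajectory is
\begin{equation}
\Delta x^{+}=A(k)\Delta x+B(k)\Delta u\,,\label{eq:lin}
\end{equation}
where $A(k)=\partial_{x}f$ and $B(k)=\partial_{u}f$ are evaluated at $(k,\bar{x}(k),\bar{u}(k))$. This section is devoted to the following result.

\begin{thm}\label{thm:main}
Let the smooth submersive system (\ref{eq:sys}) be $(\alpha,\beta)$-flat around a trajectory, with $\alpha\beta>1/3$. Then (\ref{eq:lin}) is reachable on every time window $[k_{0},k_{0}+r]$, with $r$ as in (\ref{eq:F}). Moreover, (\ref{eq:lin}) is flat, with a flat output and a parameterization that are linear and in general time-varying.
\end{thm}

To prove reachability, we may shift the time axis and take $k_{0}=0$. Start (\ref{eq:sys}) at $x(0)=\bar{x}(0)$, collect the input deviations $u(k)-\bar{u}(k)$, $0\leq k<r$, in a vector $v\in\mathbb{R}^{mr}$, and define the endpoint map
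\[
G(v)=x(r)-\bar{x}(r)\,.
\]
It is smooth, $G(0)=0$, and its Jacobian matrix $\mathrm{d}G(0)$ is the reachability matrix of (\ref{eq:lin}) on $[0,r]$. We have to show that this matrix has rank $n$.

The first step is to lift changes of the final state continuously to changes of the input. Lifting properties of endpoint maps are a known tool in continuous time, see e.g. \cite{Boarotto2017}. Here the lift is obtained by joining two sequences of flat output values.

\begin{lem}\label{lem:lift}
If (\ref{eq:sys}) is continuously flat, there is a continuous map $\Lambda(v,e)$, defined near $(0,0)\in\mathbb{R}^{mr}\times\mathbb{R}^{n}$, with
\[
G(\Lambda(v,e))=G(v)+e\,,\qquad\Lambda(v,0)=v\,.
\]
If (\ref{eq:sys}) is $(\alpha,\beta)$-flat, then also $|\Lambda(v,e)-v|\leq C|e|^{\alpha\beta}$.
\end{lem}

\begin{pf}
On the window $[-q_{1},2r-1+q_{2}]$, consider the trajectory that agrees with the reference for $k<0$, has the input deviations $v$ for $0\leq k<r$, and has the inputs $\bar{u}(k)$ for $k\geq r$. Write it in the coordinates (\ref{eq:coord}) with $k=r$, and add $e$ to the coordinate $x(r)$. This gives a trajectory $(x_{v,e},u_{v,e})$ which depends smoothly on $(v,e)$ and satisfies
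\[
x_{v,0}(0)=\bar{x}(0)\,,\qquad x_{v,e}(r)=\bar{x}(r)+G(v)+e\,.
\]
Let $y_{v,e}(k)$, $0\leq k<2r$, be its flat output, and set
\[
\hat{y}(k)=\begin{cases}
y_{v,0}(k)\,, & 0\leq k<r\\
y_{v,e}(k)\,, & r\leq k<2r\,.
\end{cases}
\]
Substituting $\hat{y}$ into (\ref{eq:F}) yields states $\hat{x}(0),\ldots,\hat{x}(r)$ and inputs $\hat{u}(0),\ldots,\hat{u}(r-1)$, which satisfy (\ref{eq:sys}) by (F1). The state $\hat{x}(0)$ depends only on the first half of $\hat{y}$, and $\hat{x}(r)$ only on the second half. Hence (F2) gives $\hat{x}(0)=\bar{x}(0)$ and $\hat{x}(r)=x_{v,e}(r)$.

Define $\Lambda(v,e)$ as the vector of the deviations $\hat{u}(k)-\bar{u}(k)$. It is continuous and satisfies $G(\Lambda(v,e))=G(v)+e$. For $e=0$ we have $\hat{y}=y_{v,0}$, so $\Lambda(v,0)=v$ by (F2). In the H\"older case,
\[
|\Lambda(v,e)-v|\leq C|\hat{y}-y_{v,0}|^{\beta}\leq C|e|^{\alpha\beta}\,.
\]
\end{pf}

The second step shows that a lift with an exponent above $1/3$ cannot exist at a critical point.

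\begin{lem}\label{lem:brouwer}
Let $h$ be a real function of class $C^{3}$ near $0\in\mathbb{R}^{N}$ with $h(0)=0$. Let $\Lambda(v,t)$ be continuous near $(0,0)\in\mathbb{R}^{N}\times\mathbb{R}$, with $h(\Lambda(v,t))=h(v)+t$ and $\Lambda(v,0)=v$. Then $\mathrm{d}h(0)\neq0$ in each of the following cases:
\begin{itemize}
\item[(i)] $|\Lambda(v,t)-v|\leq C|t|^{\theta}$ for some $\theta>1/3$.
\item[(ii)] $h$ is a polynomial of degree at most two.
\end{itemize}
\end{lem}

\begin{pf}
Suppose that $\mathrm{d}h(0)=0$. In suitable linear coordinates $v=(v_{+},v_{-},v_{0})$, where some blocks may be empty,
\[
h(v)=|v_{+}|^{2}-|v_{-}|^{2}+R(v)\,,\qquad|R(v)|\leq C|v|^{3}\,.
\]
For small $\varepsilon>0$, define on the ball $|v_{+}|\leq2\sqrt{\varepsilon}$ the continuous maps
\begin{align*}
t(v_{+})&=\max\{\varepsilon-h(v_{+},0,0),0\}\,,\\
\gamma(v_{+})&=\Lambda((v_{+},0,0),t(v_{+}))\,.
\end{align*}
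On this ball we have $|R(v_{+},0,0)|\leq\varepsilon$. Thus $0\leq t\leq2\varepsilon$, and $t=0$ on the boundary. By construction, $h(\gamma(v_{+}))\geq\varepsilon$ on the whole ball.

The first block of $\gamma$ is a continuous map that restricts to the identity on the boundary. By Brouwer's theorem, it has a zero. (If the block is empty, the ball is a point and this holds trivially.) Let $v^{*}$ be the value of $\gamma$ at such a zero. Since $v_{+}^{*}=0$,
\[
\varepsilon\leq h(v^{*})\leq R(v^{*})\,.
\]
In case (ii) this contradicts $R=0$. In case (i) we have $|v^{*}|\leq C(\varepsilon^{1/2}+\varepsilon^{\theta})$. Hence $\varepsilon\leq C(\varepsilon^{3/2}+\varepsilon^{3\theta})$, which is false for small $\varepsilon$.
\end{pf}

The last step leads from reachability to flatness. It groups the time-steps into blocks, as is customary in multirate sampling (see e.g. \cite{Grizzle1988}). We include non-reachable systems, since they are needed in Section 4. The vector of the cubes of the components of $u$ is denoted by $u^{\circ3}$.

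\begin{lem}\label{lem:block}
Let $\mathrm{rank}\,[A(k)\;B(k)]=n$ for all $k$, and let $L$ be an integer with $mL\geq n$. There are $n\times m$ matrices $E(k)$ such that
\begin{equation}
x^{+}=A(k)x+B(k)u+E(k)u^{\circ3}\label{eq:cubic}
\end{equation}
is $(1,1/3)$-flat around the zero trajectory. If (\ref{eq:lin}) is reachable on all windows $[jL,(j+1)L]$, $j\in\mathbb{Z}$, then one can take $E=0$, and the flat output and the parameterization are linear.
\end{lem}

\begin{pf}
Fix a block $I_{j}=\{jL,\ldots,jL+L-1\}$. For $k\in I_{j}$, let $\Phi(k)=A(jL+L-1)\cdots A(k+1)$, where the empty product is the identity. Then
\begin{multline}
x(jL+L)=\Phi(jL)A(jL)x(jL)\\
+\sum_{k\in I_{j}}\Phi(k)\left(B(k)u(k)+E(k)u(k)^{\circ3}\right).\label{eq:block}
\end{multline}
Let $V$ be the span of the columns of all $\Phi(k)B(k)$, $k\in I_{j}$, and let $p=\dim V$. The rank assumption gives $\mathrm{im}\,\Phi(k)\subset\mathrm{im}\,\Phi(k-1)+V$ for $k>jL$. By downward induction, $\mathrm{im}\,\Phi(k)+V=\mathbb{R}^{n}$ for all $k\in I_{j}$.

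Split the $mL$ scalar inputs of the block into three groups. The first consists of $p$ inputs whose columns in $\Phi(k)B(k)$ form a basis of $V$. The second consists of any $n-p$ further inputs. For these, choose the columns of $E(k)$ such that their images under $\Phi(k)$ form a basis of $\mathbb{R}^{n}/V$, and set all other columns of $E(k)$ to zero. The remaining $mL-n$ inputs form a vector $w_{j}$.

Given arbitrary values of $x(jL)$, $x(jL+L)$ and $w_{j}$, equation (\ref{eq:block}) has a unique solution for the first two groups. Indeed, modulo $V$ it determines the cubes of the second group as linear functions of the two states. Afterwards it is a regular linear equation for the first group. The solution is locally $1/3$-H\"older, and so are the resulting states within the block.

The trajectories of (\ref{eq:cubic}) are thus in bijection with arbitrary sequences of vectors $(x(jL),w_{j})\in\mathbb{R}^{mL}$. Distribute the entries of the $j$-th vector over the values $y(k)$, $k\in I_{j+1}$. Each component of $y(k)$ is then a state or input component at most $2L-1$ steps in the past. Conversely, $x(k)$ and $u(k)$ with $k\in I_{j}$ are determined by the values of $y$ on $I_{j+1}\cup I_{j+2}$. This gives maps of the form (\ref{eq:phi}) and (\ref{eq:F}). In the reachable case the second group is empty, and all maps are linear.
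\end{pf}

\emph{Proof of Theorem \ref{thm:main}.} Suppose that $\lambda\,\mathrm{d}G(0)=0$ for a nonzero row vector $\lambda$, and choose $e_{0}$ with $\lambda e_{0}=1$. By Lemma \ref{lem:lift}, the function $h=\lambda G$ and the map $(v,t)\mapsto\Lambda(v,te_{0})$ satisfy the assumptions of Lemma \ref{lem:brouwer}(i) with $\theta=\alpha\beta$. This contradicts $\mathrm{d}h(0)=0$. Hence (\ref{eq:lin}) is reachable on every window of $r$ steps. In particular $mr\geq n$, and Lemma \ref{lem:block} with $L=r$ shows that (\ref{eq:lin}) is flat. \hfill$\square$

\section{Sharpness of the Threshold}

We now show that Theorem \ref{thm:main} fails for every pair of exponents that it does not cover.

\begin{thm}\label{thm:sharp}
(a) Every linear system (\ref{eq:lin}) with $\mathrm{rank}\,[A(k)\;B(k)]=n$ for all $k$ is the linearization of a time-varying polynomial system that is $(1,1/3)$-flat around the zero trajectory.

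(b) For all $\alpha,\beta\in(0,1]$ with $\alpha\beta\leq1/3$, there is an $m$ such that
\begin{equation}
x^{+}=x+u^{1}|u|^{2}\,,\quad x\in\mathbb{R},\;u\in\mathbb{R}^{m},\label{eq:counter}
\end{equation}
is $(\alpha,\beta)$-flat around the origin, with maps $\varphi$ and $F$ that do not depend on $k$. Its linearization $\Delta x^{+}=\Delta x$ is not reachable, and hence not flat.
\end{thm}

Part (a) is contained in Lemma \ref{lem:block}. For part (b), it suffices to treat $\alpha\beta=1/3$, since every other pair is obtained from such a pair by decreasing the exponents.

Write $u=(u^{1},w)$. Then (\ref{eq:counter}) is equivalent to
\begin{equation}
u^{1}=U(x^{+}-x,|w|)\,,\label{eq:solve}
\end{equation}
where $U(\tau,s)$ is the unique real root of $U^{3}+s^{2}U=\tau$. So the trajectories are in bijection with arbitrary sequences $(x(k),w(k))$. For $s>0$ we have $|\partial_{s}U|=2s|U|/(3U^{2}+s^{2})\leq1$. Together with $|U^{3}-U'^{3}|\geq|U-U'|^{3}/4$, this gives
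\begin{equation}
\begin{aligned}
|U(\tau,s)-U(\tau,s')|&\leq|s-s'|\,,\\
|U(\tau,s)-U(\tau',s)|&\leq\min\left\{\tfrac{|\tau-\tau'|}{s^{2}},\,(4|\tau-\tau'|)^{1/3}\right\}.
\end{aligned}\label{eq:U}
\end{equation}
Here and below, a bound that contains a negative power of zero is to be ignored. The flat output $y=(x,w)$ now settles the case $(\alpha,\beta)=(1,1/3)$ for every $m$.

For the remaining cases, fix
\[
\tfrac{1}{3}\leq\alpha<1\,,\qquad a=1/\alpha=3\beta\in(1,3]\,.
\]
By (\ref{eq:U}), the input is sensitive to changes of the state only where $w$ is small. We therefore look for coordinates in which $x$ varies very slowly there. Since $x(k)$ enters both $u^{1}(k)$ and $u^{1}(k-1)$, two vectors have to be taken into account.

\begin{lem}\label{lem:snow}
There are an integer $d$ and a locally $\alpha$-H\"older bijection $\Psi:\mathbb{R}\times\mathbb{R}^{d}\times\mathbb{R}^{d}\rightarrow\mathbb{R}^{1+2d}$ with the following property. If $\delta=|\Psi(x,v_{1},v_{2})-\Psi(x',v_{1}',v_{2}')|$, then for both $i=1$ and $i=2$
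\begin{equation}
|v_{i}-v_{i}'|\leq C\delta\,,\quad|x-x'|\leq C\delta\max\{|v_{i}|,\delta\}^{a-1}\,.\label{eq:snow}
\end{equation}
\end{lem}

As a function of $y=\Psi(x,v_{1},v_{2})$, the coordinate $x$ thus has derivative zero at every point of the curve $\Psi(\mathbb{R},0,0)$, without being constant on it. This is the phenomenon discovered by \cite{Whitney1935}. A related use of fractal curves occurs in embeddings of the Grushin plane, see \cite{Romney2017}.

\begin{pf}
By the embedding theorem of \cite{Assouad1983}, applied to the real line, there are an integer $d$, a constant $c>0$ and a curve $\sigma:\mathbb{R}\rightarrow\mathbb{R}^{d}$ with
\begin{equation}
c|x-x'|^{\alpha}\leq|\sigma(x)-\sigma(x')|\leq\tfrac{1}{6}|x-x'|^{\alpha}\label{eq:sigma}
\end{equation}
for all $x,x'$. The factor $1/6$ is arranged by scaling. For $z\in\mathbb{R}^{d}$, put
\[
\rho(x,z)=|z-\sigma(x)|\,,\qquad D(z)=\inf_{x}\rho(x,z)\,.
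\]

\emph{Step 1: A parameter of a nearby point of the curve.} With $M=2^{a-1}c^{-a}$, the lower bound in (\ref{eq:sigma}) gives $|\xi-x|\leq M(\rho(\xi,z)^{a}+\rho(x,z)^{a})$. Hence
\begin{equation}
\xi+2M\rho(\xi,z)^{a}\geq x-M\rho(x,z)^{a}+M\rho(\xi,z)^{a}\label{eq:coercive}
\end{equation}
for all $\xi,x,z$. The right-hand side tends to infinity as $|\xi|\rightarrow\infty$, so we can define
\[
b(z)=\min_{\xi}\left(\xi+2M\rho(\xi,z)^{a}\right).
\]
Let $\xi^{*}$ be a minimizer. Comparing (\ref{eq:coercive}) for $\xi=\xi^{*}$ with $b(z)\leq x+2M\rho(x,z)^{a}$ shows that
\begin{equation}
|x-b(z)|\leq2M\rho(x,z)^{a}\label{eq:b1}
\end{equation}
and $\rho(\xi^{*},z)^{a}\leq3\rho(x,z)^{a}$ for all $x$. In particular, $\rho(\xi^{*},z)\leq3D(z)$.

Let $\eta=|z-z'|$. Using $\xi^{*}$ as a competitor in the definition of $b(z')$ gives $b(z')-b(z)\leq2Ma(3D(z)+\eta)^{a-1}\eta$. Exchanging $z$ and $z'$, and using $D(z')\leq D(z)+\eta$, we obtain
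\begin{equation}
|b(z)-b(z')|\leq C(D(z)+\eta)^{a-1}\eta\,.\label{eq:b2}
\end{equation}

\emph{Step 2: Stretching the variable $x$.} For $s\in\mathbb{R}$ and $D\geq0$, let
\[
H(s,D)=\mathrm{sgn}(s)\left((|s|+D^{a})^{\alpha}-D\right).
\]
This function is continuous, and $H(\cdot,D)$ is an increasing bijection of $\mathbb{R}$. Away from the origin, $\partial_{s}H=\alpha(|s|+D^{a})^{\alpha-1}$ and $|\partial_{D}H|\leq1$. Integration gives
\begin{equation}
|H(s,D)-H(s',D)|\leq\min\{D^{1-a}|s-s'|,\,2|s-s'|^{\alpha}\}.\label{eq:H}
\end{equation}
Define $T(x,z)=H(x-b(z),D(z))$. Then
\begin{equation}
|T(x,z)-T(x',z')|\leq2|x-x'|^{\alpha}+C|z-z'|\,.\label{eq:T1}
\end{equation}
The dependence on $x$ is covered by (\ref{eq:H}). For the dependence on $z$, note that $D(z)$ is Lipschitz continuous. Combine (\ref{eq:b2}) with the first bound of (\ref{eq:H}) if $D(z)\geq\eta$, and with the second bound otherwise.

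By (\ref{eq:b1}), we have $|x-b(z)|+D(z)^{a}\leq(2M+1)\rho(x,z)^{a}$. Hence $\partial_{x}T\geq C^{-1}\rho(x,z)^{1-a}$, except for at most one value of $x$ for each $z$. For $\xi$ between $x$ and $x'$, (\ref{eq:sigma}) gives $\rho(\xi,z)\leq\rho(x,z)+|x-x'|^{\alpha}$. Therefore
\begin{equation}
|T(x',z)-T(x,z)|\geq\frac{|x-x'|}{C(\rho(x,z)+|x-x'|^{\alpha})^{a-1}}\label{eq:T2}
\end{equation}
for $x\neq x'$.

\emph{Step 3: Averaging the curve.} For $s\geq0$, let
\[
S(x,s)=\int_{0}^{1}\sigma(x+\tau s^{a})\,\mathrm{d}\tau\,.
\]
For $s>0$, its derivatives are
\begin{align*}
\partial_{x}S&=s^{-a}(\sigma(x+s^{a})-\sigma(x))\,,\\
\partial_{s}S&=as^{-1}(\sigma(x+s^{a})-S(x,s))\,.
\end{align*}
With (\ref{eq:sigma}) and $a\leq3$, it follows that
\begin{equation}
\begin{aligned}
|S(x,s)-\sigma(x)|&\leq s\,,\\
|S(x,s)-S(x,s')|&\leq\tfrac{1}{2}|s-s'|\,,\\
|S(x,s)-S(x',s)|&\leq\min\{s^{1-a}|x-x'|,\,|x-x'|^{\alpha}\}.
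\end{aligned}\label{eq:S}
\end{equation}

\emph{Step 4: The map $\Psi$.} Put $z_{i}=v_{i}+S(x,|v_{i}|)$ and
\[
\Psi(x,v_{1},v_{2})=\left(T(x,z_{1})+T(x,z_{2}),\,z_{1},\,z_{2}\right).
\]
For fixed $x$, the map $v_{i}\mapsto z_{i}$ is the identity plus a contraction, and hence bijective. For fixed $z_{1},z_{2}$, the first component of $\Psi$ is an increasing bijection in $x$. Thus $\Psi$ is bijective. It is locally $\alpha$-H\"older by (\ref{eq:T1}) and (\ref{eq:S}).

It remains to prove (\ref{eq:snow}). By (\ref{eq:T1}), the sum of the two differences $T(x',z_{i})-T(x,z_{i})$, $i=1,2$, is at most $C\delta$ in absolute value. Both differences have the same sign, so the bound holds for each of them. Write $\ell=|x-x'|$. From (\ref{eq:T2}) and $\rho(x,z_{i})\leq2|v_{i}|$, we get
\[
\ell\leq C\delta(|v_{i}|+\ell^{\alpha})^{a-1}\,.
\]
If $\ell^{\alpha}\leq|v_{i}|$, this yields $\ell\leq C\delta|v_{i}|^{a-1}$. Otherwise it yields $\ell^{\alpha}\leq C\delta$. This proves the second estimate in (\ref{eq:snow}). In both cases, the last line of (\ref{eq:S}) also gives $|S(x,|v_{i}|)-S(x',|v_{i}|)|\leq C\delta$. Consequently,
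\[
|v_{i}-v_{i}'|\leq|z_{i}-z_{i}'|+C\delta+\tfrac{1}{2}|v_{i}-v_{i}'|\,,
\]
which proves the first estimate.
\end{pf}

\emph{Proof of Theorem \ref{thm:sharp}(b) for $\alpha<1$.} Take $m=1+2d$ and split $w=(w_{1},w_{2})$ with $w_{i}\in\mathbb{R}^{d}$. The map $v_{i}=|w_{i}|^{1/\beta-1}w_{i}$ is locally Lipschitz continuous, and its inverse $w_{i}=|v_{i}|^{\beta-1}v_{i}$ is $\beta$-H\"older. With $\zeta=u$, the output
\[
y(k)=\Psi(x(k),v_{1}(k),v_{2}(k-1))
\]
has the form (\ref{eq:phi}) and is locally $\alpha$-H\"older. It puts the sequences $(x,w)$, and hence the trajectories, in bijection with arbitrary sequences $y$. The value $y(k)$ determines $x(k)$ and $w_{1}(k)$, and $y(k+1)$ determines $x(k+1)$ and $w_{2}(k)$. Together with (\ref{eq:solve}), this gives a parameterization (\ref{eq:F}) with $r=1$. By (\ref{eq:snow}), its components $x$ and $w$ are locally $\beta$-H\"older.

To estimate the component $u^{1}$, change $(y(k),y(k+1))$ by at most $\delta>0$. In (\ref{eq:solve}), replace first $x(k)$, then $x(k+1)$, and finally $s=|w(k)|$ by the new values. For the first replacement, we use $s\geq|v_{1}(k)|^{\beta}$ and $a=3\beta$. If $|v_{1}(k)|\geq\delta$, then by (\ref{eq:U}) and (\ref{eq:snow}) the value of $u^{1}$ changes by at most
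\[
C\delta|v_{1}(k)|^{a-1-2\beta}=C\delta|v_{1}(k)|^{\beta-1}\leq C\delta^{\beta}\,.
\]
Otherwise it changes by at most $C\delta^{a/3}=C\delta^{\beta}$. The second replacement is estimated in the same way, with $v_{2}(k)$ in place of $v_{1}(k)$. The third changes $u^{1}$ by at most the change of $w(k)$, which is at most $C\delta^{\beta}$. Hence $F$ is locally $\beta$-H\"older. \hfill$\square$

\begin{rem}
The vanishing of $\partial_{u}f$ in (\ref{eq:counter}) at the origin is not essential. Regard $u$ as a part of the state and its forward-shift as the input. The resulting system has an input matrix of full column rank. It is still $(\alpha,\beta)$-flat, and its linearization still contains the equation $\Delta x^{+}=\Delta x$.
\end{rem}

\section{Analytic Single-input Systems}

For time-invariant single-input systems, \cite{Diwold2022} showed that flatness with smooth time-invariant maps amounts to static feedback linearizability. For analytic systems, we obtain the same conclusion without differentiability.

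\begin{thm}\label{thm:single}
Let $x^{+}=f(x,u)$ be analytic and submersive with $m=1$. Suppose that it is continuously flat around an equilibrium, with maps that do not depend on $k$. If the linearization at the equilibrium is reachable, and in particular if the maps have H\"older exponents with $\alpha\beta>1/3$, then local analytic state and input transformations bring the system into Brunovsky normal form.
\end{thm}

The proof replaces derivatives by Ramsey's theorem, a familiar device for rules with finite windows in distributed computing (see \cite{Naor1995}). We use two published results.
\begin{itemize}
\item[(ER)] Let $X$ be any map on the increasing $r$-tuples of $\mathbb{N}$. There are an infinite subset of $\mathbb{N}$ and a set of positions $\Gamma\subset\{1,\ldots,r\}$ such that two tuples from this subset have the same image if and only if they agree at all positions in $\Gamma$ (\cite{Erdos1950}).
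\item[(G)] Let $c(p,\zeta)$ be analytic near $P\times J$, with a compact box $P$ and a compact interval $J$. There is an $M$ such that, for every $p\in P$, the map $c(p,\cdot)$ either vanishes on $J$ or has at most $M$ zeros there. This is a case of the uniform bound on the number of connected components of the fibers of a compact semianalytic set (\cite{Gabrielov1968}).
\end{itemize}

\begin{pf}
In the H\"older case, reachability follows from Theorem \ref{thm:main}. Let the equilibrium be the origin. By reachability, $u\mapsto f(x,u)$ is injective near the origin.

\emph{Step 1: A combinatorial property.} We say that a system has property (P) if, for every neighborhood $N$ of the origin, there are an $r\geq1$ and maps $X$ and $W$ on the increasing $r$- and $(r+1)$-tuples of $\mathbb{N}$ such that
\[
X(i_{1},\ldots,i_{r})=f(X(i_{0},\ldots,i_{r-1}),W(i_{0},\ldots,i_{r}))\,,
\]
all arguments of $f$ lie in $N$, and there is no infinite subset of $\mathbb{N}$ on whose tuples $X$ is constant. This property is invariant under local state and input transformations.

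The given system has property (P). Choose distinct numbers $\eta_{1},\eta_{2},\ldots$ sufficiently close to $\bar{y}$, and obtain $X$ and $W$ by substituting $\eta_{i_{0}},\eta_{i_{1}},\ldots$ into $F_{x}$ and $F_{u}$. If $X$ were constant on the tuples of an infinite subset, then so would be $W$. All long increasing sequences from this subset would then give the same piece of trajectory, in contradiction to (F3).

We prove by induction on $n$ that an analytic single-input system with a reachable linearization and property (P) has the asserted normal form. For $n=1$, take $f(x,u)$ as the new input. For $n\geq2$, bring the linear part into Brunovsky form and take $f^{n}$ as the new input. Then
\[
f^{i}=x^{i+1}+O(2)\quad(i<n)\,,\qquad f^{n}=u\,,
\]
where $O(2)$ denotes terms of order at least two. We can use $\zeta=x^{1}$ in (\ref{eq:psi}). Our goal is to show that
\[
c(x,u,\zeta',u')=f(x,u')-f(\psi_{x}(f(x,u),\zeta'),u')
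\]
vanishes identically. This means that two states with one common successor have all their successors in common.

\emph{Step 2: Zeros of $c$.} Choose a compact interval $J$ around zero such that $c$ is analytic near $J^{n+3}$. Let $M$ be the bound from (G) for the variable $\zeta'$. Choose a compact interval $J_{0}\subset J$ around zero so small that (\ref{eq:psi}) is valid for $(x,u)\in J_{0}^{n+1}$. We also require that, for every $x(0)\in J_{0}^{n}$, the map $(u(0),\ldots,u(n-1))\mapsto x(n)$ is analytic near $J_{0}^{n}$, has a regular Jacobian matrix there, and takes values in $J^{n}$. This is possible by reachability.

Apply (P) with $N=J_{0}^{n+1}$, and then (ER). The set $\Gamma$ is not empty. The positions before $\min\Gamma$ and after $\max\Gamma$ do not affect $X$, and we delete them. We also discard the first $r$ elements of the infinite subset, so that every shortened tuple can be padded to its original length. After relabeling, the index set is $\mathbb{N}$ and $1,r\in\Gamma$. Since $f^{n}=u$, the input of every transition is the last component of the new state.

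Take $i_{0}<\cdots<i_{r}$ with $i_{1}>M+1$. Put $x=X(i_{0},\ldots,i_{r-1})$, and let $u$ be the input that leads to $X(i_{1},\ldots,i_{r})$. Replacing $i_{0}$ by the indices $i_{0}'<i_{1}$ gives more than $M$ distinct predecessors $\psi_{x}(f(x,u),\zeta')$ of $f(x,u)$, with $\zeta'\in J$. Replacing $i_{r}$ by the indices $i_{r}'\geq i_{r}$ gives infinitely many distinct common successors of $x$ and all these predecessors, and hence infinitely many inputs $u'\in J$. For all these pairs $(\zeta',u')$ we have $c(x,u,\zeta',u')=0$. By (G) and the identity theorem,
\begin{equation}
c(x,u,\cdot,\cdot)=0\quad\text{on }J^{2}\,.\label{eq:czero}
\end{equation}

\emph{Step 3: The map $c$ vanishes identically.} Fix an initial state $x(0)=X(i_{0},\ldots,i_{r-1})$ with $i_{0}>M+1$, and fix $\zeta',u'\in J$. Append $n+1$ further indices, one at a time. At each stage, the possible choices give infinitely many distinct inputs in $J_{0}$. By (\ref{eq:czero}), the analytic map
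\[
(u(0),\ldots,u(n))\mapsto c(x(n),u(n),\zeta',u')
\]
vanishes for all input sequences obtained in this way. Applying the identity theorem successively to $u(n),u(n-1),\ldots,u(0)$ shows that it vanishes on $J_{0}^{n+1}$. The corresponding points $(x(n),u(n))$ cover an open set, so $c=0$.

\emph{Step 4: Reduction of the dimension.} Write $f(x,0)=(\pi(x),0)$ with $\pi(x)\in\mathbb{R}^{n-1}$, and let
\[
\tilde{f}(\chi,u)=f(\psi_{x}((\chi,0),0),u)\,.
\]
The identity $c(x,0,0,u)=0$ reads $f(x,u)=\tilde{f}(\pi(x),u)$. Since $\pi(x)=(x^{2},\ldots,x^{n})+O(2)$ and $\tilde{f}(\chi,u)=(\chi,u)+O(2)$, the map $\tilde{f}$ is a local diffeomorphism, and the system
\begin{equation}
\chi^{+}=\pi(\tilde{f}(\chi,u))\label{eq:reduced}
\end{equation}
has $n-1$ states and a reachable linearization.

The maps $\pi\circ X$ and $W$ show that (\ref{eq:reduced}) has property (P). Indeed, suppose that $\pi\circ X$ is constant on the tuples of an infinite subset. The right-hand side of (\ref{eq:reduced}) is locally injective in $u$, so $W$ is constant as well. Then $X$ is constant once the least element of the subset is removed, which is impossible.

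By induction, there are analytic transformations $\Theta(\chi)$ of the state and $\Xi(\chi,u)$ of the input that bring (\ref{eq:reduced}) into Brunovsky form. In the coordinates $(\xi,s)=\tilde{f}^{-1}(x)$, the original system is
\[
\xi^{+}=\pi(\tilde{f}(\xi,s))\,,\qquad s^{+}=u\,.
\]
With the state $(\Theta(\xi),\Xi(\xi,s))$ and the input $\Xi(\xi^{+},u)$, it is in Brunovsky form.
\end{pf}

\section{Examples}

Both of the following systems can be steered by $e$ with inputs of size $|e|^{1/2}$. The size estimate from the introduction therefore says nothing about them for $\alpha\beta\leq1/2$.

\subsection{A System at the Threshold}

The system
\[
x^{+}=x+u^{1}u^{2}+(u^{3})^{3}
\]
is $(1,1/3)$-flat around the origin, with the flat output $y=(x,u^{1},u^{2})$. Because of
\[
4u^{1}u^{2}=(u^{1}+u^{2})^{2}-(u^{1}-u^{2})^{2}\,,
\]
every input can be modified by at most $C|e|^{1/2}$ so that $x^{+}$ changes by $e$: one enlarges the first or the second square, according to the sign of $e$. Nevertheless, the linearization at the origin is not reachable. By Theorem \ref{thm:main}, no flat output achieves $\alpha\beta>1/3$, whatever its time-dependence and its number of shifts.

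\subsection{A System without a Continuous Flat Output}

The first example of \cite{Kolar2022} is
\begin{align*}
x^{1,+}&=x^{1}+u^{1}\\
x^{2,+}&=x^{2}+u^{2}\\
x^{3,+}&=x^{3}+u^{1}u^{2}\,.
\end{align*}
They give a flat output whose parameterization is singular at the equilibria. From an equilibrium, the two inputs $u(0)=(e^{1}/2+s,\,e^{2}/2+t)$ and $u(1)=(e^{1}/2-s,\,e^{2}/2-t)$ move the state by $(e^{1},e^{2},e^{1}e^{2}/2+2st)$. Thus every small displacement $e$ is possible with inputs of size $|e|^{1/2}$.

However, for every $r$ the third component of the endpoint map is the quadratic form $\sum_{k=0}^{r-1}u^{1}(k)u^{2}(k)$. By Lemma \ref{lem:lift} and Lemma \ref{lem:brouwer}(ii), the system is not continuously flat around any equilibrium. Its singularity cannot be removed even by a time-varying correspondence that is merely continuous.

\section{Conclusion}

For smooth submersive discrete-time systems, a flat linearization is necessary for $(\alpha,\beta)$-flatness exactly if $\alpha\beta>1/3$. Above this threshold, the linearization is reachable within the same number of steps as in the smooth case. For analytic single-input systems with a time-invariant correspondence around an equilibrium, the same condition implies static feedback linearizability. Our counterexamples with $\beta>1/3$ use several inputs, and we have not determined whether the threshold can be lowered in this range for a fixed small number of inputs. We also leave open whether, for analytic multi-input systems, a time-invariant correspondence above the threshold can always be replaced by a smooth time-invariant one.

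\end{document}
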